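# Minimax Estimation of Covariate-Adjusted Treatment Effect Distributions under Rank Stickiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unconfoundedness, the treatment effect distribution is identified if the potential outcomes in each covariate stratum follow the Bregman-Sinkhorn copula with rank stickiness $\rho$. We determine how accurately it can be estimated, jointly in the sample size $n$ and in $\rho$. Suppose the data density is $s$-smooth in $d$ covariates, and let $h=\min\{1,\sqrt{(1-\rho)/\rho}\}$. When $h$ exceeds $n^{-s/(2s+d)}$ by a power of $n$, the minimax risk for the fraction harmed is, up to constants,
$$\max_{k\ge1}\big(n^{-s/(2s+d-d/k)}/h\big)^k .$$
As $\rho\to1$ the rate passes through infinitely many phase transitions, after which uniformly consistent estimation becomes impossible. The expected loss from treatment is estimable at the $\sqrt n$-rate if and only if $h^2\gtrsim n^{-(4s-d)/(4s+d)}$. Under conditional rank preservation this fails at every smoothness level. The main tool is a new regularity theorem: the entropic optimal transport density on the line is holomorphic in the marginal distribution functions on a ball of radius of order $h$.

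***Keywords—*** treatment effect distribution, minimax rates, rank stickiness, entropic optimal transport, higher-order estimation, sensitivity analysis.

## 1 Introduction

A program with a positive average effect can still leave many participants worse off. How many, and by how much, are questions about the treatment effect distribution (TED), the law of $Y_1-Y_0$. In an observational study they must be answered within covariate strata and then averaged.

The data reveal only the two marginals in each stratum, and these alone give bounds (Heckman et al., 1997; Fan and Park, 2010). Conditional rank preservation (Chernozhukov and Hansen, 2005; Athey and Imbens, 2006) gives point identification but forbids any reordering of individuals. Liang (2026) relaxed it through the Bregman-Sinkhorn copula, the entropic optimal transport coupling with regularization $\epsilon=(1-\rho)/\rho$. That paper proves $\sqrt n$ limit theorems for fixed $\rho$ without covariates. It extends identification to observational studies and leaves the statistical theory of the extension open. The difficulty is that conditional marginals can be learned only at nonparametric rates, while the copula is a nonlinear function of them that degenerates as $\rho\to1$. Values of $\rho$ near one are the ones a sensitivity analysis needs.

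This paper determines the minimax rates. Let $h=\min\{1,\sqrt\epsilon\}$, which we show is the typical size of a rank violation. For $d$ covariates and smoothness $s$, define
$$\alpha_k=\frac{s}{2s+d-d/k},\qquad \alpha_\infty=\frac{s}{2s+d},\qquad R(n,h)=\sup_{k\ge1}\Big(\frac{n^{-\alpha_k}}{h}\Big)^k. \tag{1.1}$$
If $h\ge n^{-\gamma}$ with $\gamma<\alpha_\infty$, the minimax risk is of order $R(n,h)$ for the fraction harmed $\mathbb P(Y_1<Y_0)$, and of order $hR(n,h)$ for the expected loss $\mathbb E(Y_0-Y_1)_+$. The bounds match without logarithmic factors. The propensity score and covariate density are unknown, and no smoothness in the outcome is assumed.

For fixed $\rho$ only $k=1,2$ matter, and they produce the familiar elbow at $s=d/4$. As $\rho\to1$, every higher order governs the risk in turn. Once $h$ is polynomially smaller than $n^{-\alpha_\infty}$, the fraction harmed has no uniformly consistent estimator, and the expected loss is essentially as hard to estimate as a regression function. With covariates, rank violations are therefore what makes $\sqrt n$ estimation possible.

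The upper bounds require derivatives of the copula of every order, with the correct dependence on $\epsilon$. Differentiability at fixed $\epsilon$ is known (Carlier and Laborde, 2020; González-Sanz et al., 2022; Goldfeld et al., 2024). Dependence on $\epsilon$ has been tracked in first-order stability bounds (Divol et al., 2025; arXiv:2612.46993) and in estimation of the potentials (Mordant, 2024; Belomestny, 2026). We prove that the $k$th derivative is at most of order $k!\,(C/\sqrt\epsilon)^k$, assuming only that the marginal densities are bounded above and below. The power of $\epsilon$ is sharp for every $k$. The closest minimax result we know, arXiv:2612.36049, gives joint rates in $n$ and $\epsilon$, up to logarithms, for the entropic cost and coupling density of a single pair of marginals. Agarwal and Luedtke (2026) treat a different causal estimand, the Sinkhorn divergence between the two counterfactual marginals.

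The statistical arguments build on the theory of integral functionals. The fixed-$\rho$ elbow is that of Birgé and Massart (1995). Our estimator combines Taylor expansion over independent folds (Koltchinskii and Li, 2023) with the multiresolution truncation of Kerkyacharian and Picard (1996) and Robins et al. (2008). The exponents $\alpha_k$ and the moment-matching lower bound come from the estimation of $L_r$ norms by Lepski et al. (1999); see also Robins et al. (2009) and Han et al. (2020).

Some notation is used throughout. Outcomes lie in $[0,1]$, and $F,G$ are the distribution functions of $\mu,\nu$. Such a pair is *$M$-regular* if both laws have densities with values in $[1/M,M]$. We write $\|f\|_{BL}=\|f\|_\infty+\|f'\|_\infty$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, do not depend on $n$ or $\rho$.

## 2 Rank Stickiness and Covariate Adjustment

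### 2.1 Bregman-Sinkhorn Copula

For $\rho<1$, let $\pi_\rho(\mu,\nu)$ maximize $\mathrm{Cov}_\pi(Y_0,Y_1)-\epsilon\,\mathsf{KL}(\pi\mid\mu\otimes\nu)$ over couplings of $\mu$ and $\nu$. We use its standard characterization (Nutz, 2021, Theorem 4.2). The density of $\pi_\rho$ with respect to $\mu\otimes\nu$ is the unique function
$$p_{\mu,\nu}(y_0,y_1)=\exp\frac{y_0y_1-\phi(y_0)-\psi(y_1)}{\epsilon}\quad\text{such that}\quad \int p_{\mu,\nu}(y_0,\cdot)\,d\nu=\int p_{\mu,\nu}(\cdot,y_1)\,d\mu=1 \tag{2.1}$$
for all $y_0,y_1\in[0,1]$. For $\rho=1$, the coupling $\pi_1$ is comonotonic and $h=0$.

### 2.2 The Size of Rank Violations

**Proposition 2.1** (Gaussian envelope). *Let $(\mu,\nu)$ be $M$-regular and $\rho<1$. Put $p=p_{\mu,\nu}$ and $z=|F(y_0)-G(y_1)|/h$. With constants depending only on $M$,*
$$p\le Ch^{-1}e^{-cz^2},\qquad |\partial_{y_0}\log p|+|\partial_{y_1}\log p|\le C(1+z)/h .$$
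*In particular, $ch\le \mathbb E_{\pi_\rho}|F(Y_0)-G(Y_1)|\le Ch$.*

It is convenient to measure ranks in units of $h$. Let $N=1/h\ge1$ and $I=[0,N]$. Put $u=F(y_0)/h$, $v=G(y_1)/h$ and $\kappa(u,v)=h\,p(y_0,y_1)$. The kernel $\kappa$ is doubly stochastic for Lebesgue measure on $I$. Since $\partial_{y_0}\partial_{y_1}\log p=1/\epsilon\le h^{-2}$, the proposition gives, almost everywhere,
$$\kappa+|\partial_u\kappa|+|\partial_v\kappa|+|\partial_u\partial_v\kappa|+(\partial_u\kappa)^2/\kappa\le Ce^{-c(u-v)^2}. \tag{2.2}$$

### 2.3 Covariate Adjustment

We observe $n$ independent copies of $(X,T,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$, where $Y=Y_T$ and $d\ge1$. Let $\mu_x,\nu_x$ be the laws of $Y$ given $X=x$ and $T=0,1$.

**Assumption 2.2** (Identification; Liang, 2026). Given $X=x$, the pair $(Y_0,Y_1)$ is independent of $T$ and has law $\pi_\rho(\mu_x,\nu_x)$.

**Assumption 2.3** (Regularity). The density $q(x,\tau,y)$ of $(X,T,Y)$ takes values in $[1/L,L]$. For every $(\tau,y)$, the Hölder norm of order $s$ of $q(\cdot,\tau,y)$ is at most $L$.

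Fix $s>0$ and $L\ge4$, and let $\mathcal P$ be the class of laws satisfying Assumption 2.3. For a given $\rho$, a linear functional of the TED and its minimax risk are
$$\theta_w=\mathbb E\int w(y_1-y_0)\,d\pi_\rho(\mu_X,\nu_X),\qquad \mathfrak M_w(n,\rho)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta_w| .$$
The subscript "harm" refers to $w(t)=\mathbf 1\{t<0\}$, and "loss" refers to $w(t)=(-t)_+$.

## 3 Analyticity of the Bregman-Sinkhorn Copula

In this section $(\mu,\nu)$ is $M$-regular, $\rho<1$, and constants depend only on $M$.

### 3.1 The Linearized Sinkhorn System

The linearized system resembles a diffusion equation on an interval of length $N$, so one cannot expect a supremum-norm bound on its inverse that is uniform in $N$. We instead measure solutions by their slopes and residuals by their flux.

Let $\mathcal X$ be the space of functions $W(u,v)=a(u)-b(v)$, with $a,b$ complex and Lipschitz on $I$, under the norm
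$$\|W\|=\|a'\|_\infty+\|b'\|_\infty+\|a-b\|_\infty .$$
Thus $|W(u,v)|\le\|W\|(1+|u-v|)$. For a pair $r=(r_0,r_1)$ of Lipschitz functions, define the flux $J(t)=\int_0^t(r_0-r_1)$. Let $\mathcal Z$ be the space of pairs with $J(N)=0$, under the norm $\|r_0\|_{BL}+\|r_1\|_{BL}+\|J\|_\infty$. Set
$$\mathcal LW=\Big(\int\kappa W\,dv,\ \int\kappa W\,du\Big).$$

**Lemma 3.1** (Uniform invertibility). *The operator $\mathcal L:\mathcal X\to\mathcal Z$ is a bijection and $\|\mathcal L^{-1}\|\le C$.*

*Proof.* Write $Pb=\int\kappa(\cdot,v)b(v)\,dv$ and $P^*a=\int\kappa(u,\cdot)a(u)\,du$. The equation $\mathcal LW=r$ reads
$$a-Pb=r_0,\qquad P^*a-b=r_1 .$$
Eliminating $b$ gives $a-PP^*a=r_0-Pr_1$. The right side has integral zero, and $PP^*$ is doubly stochastic with a continuous positive kernel. The Neumann series therefore converges uniformly to a solution. The two equations show that $a$ and $b$ are Lipschitz.

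It remains to prove $\|W\|\le C$ for every real solution with $\|r\|\le1$. By homogeneity this also gives injectivity. Put $\bar b=Pb$ and $\beta=b-\bar b$. Since $\int\partial_u\kappa\,dv=0$,
$$W=r_0(u)+\bar b(u)-\bar b(v)-\beta(v),\qquad \bar b'(u)=-\int\partial_u\kappa\,W\,dv. \tag{3.1}$$
Also $\beta(v)=\int\kappa(u,v)\{\bar b(u)-\bar b(v)\}\,du+P^*r_0(v)-r_1(v)$, so
$$|\beta(v)|\le2+C\int e^{-c(t-v)^2}|\bar b'(t)|\,dt. \tag{3.2}$$

We use an exponentially weighted energy estimate, in the manner of Combes and Thomas (1973). Fix $t_0\in I$ and $\eta\in(0,1]$, and let
$$\omega(t)=e^{-\eta|t-t_0|},\qquad \mathcal E=\iint\omega(u)\,\kappa\,W^2<\infty .$$
We have $\int\omega\le2/\eta$ and $\omega(t)\le e^{|t-t'|}\omega(t')$. By (2.2), (3.1), (3.2) and Cauchy–Schwarz,
$$\int\omega\,\{(\bar b')^2+\beta^2\}\le C(\mathcal E+1/\eta), \tag{3.3}$$
with $C$ independent of $\eta$.

Test the equation against $\tilde W(u,v)=\int_v^u\omega\bar b'-\omega(v)\beta(v)$. Integration by parts, with $J(0)=J(N)=0$, gives
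$$\iint\kappa W\tilde W=-\int\omega\,(\bar b'J+\beta r_1)\le C\eta^{-1/2}(\mathcal E+1/\eta)^{1/2}.$$
By (3.1),
$$V:=\tilde W-\omega(u)\{W-r_0(u)\}=\int_v^u\{\omega(t)-\omega(u)\}\bar b'(t)\,dt-\{\omega(v)-\omega(u)\}\beta(v).$$
For $t$ between $u$ and $v$ we have $|\omega(t)-\omega(u)|\le\eta\,\omega(u)|u-v|e^{|u-v|}$. The Gaussian factor in (2.2) absorbs the exponentials, so (3.3) gives $\iint\kappa V^2/\omega(u)\le C\eta^2(\mathcal E+1/\eta)$. Hence
$$\mathcal E=\iint\kappa W\tilde W+\int\omega r_0^2-\iint\kappa WV\le C\eta^{-1/2}(\mathcal E+1/\eta)^{1/2}+2/\eta+C\eta(\mathcal E+1/\eta).$$
A small fixed $\eta$ yields $\mathcal E\le C$, uniformly in $t_0$.

By (3.3), $\bar b'$ is bounded in $L^2$ on every unit interval. Then (3.2) gives $|\beta|\le C$, and (3.1) gives $|W|\le C(1+|u-v|)$. Finally, $a'=r_0'-\int\partial_u\kappa\,W\,dv$ and $b'=\int\partial_v\kappa\,W\,du-r_1'$ are bounded by (2.2). ∎

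### 3.2 Holomorphic Extension

On $L^1([0,1];\mathbb C)$ use the equivalent norm
$$\|f\|_h=\sup_{0\le t\le1-h}\frac1h\int_t^{t+h}|f|\ \le\ \|f\|_\infty .$$

**Theorem 3.2** (Analyticity at scale $\sqrt\epsilon$). *There is a holomorphic map $(\tilde F,\tilde G)\mapsto\tilde p\in C([0,1]^2;\mathbb C)$ on the ball $\|\tilde F-F\|_h+\|\tilde G-G\|_h<ch$ with the following properties.*

*(i) $|\tilde p|\le Ch^{-1}e^{-cz^2}$, where $z=|F(y_0)-G(y_1)|/h$.*

*(ii) $\tilde p$ is real at real arguments. It equals $p_{\tilde\mu,\tilde\nu}$ whenever $\tilde F,\tilde G$ are the distribution functions of probability measures $\tilde\mu,\tilde\nu$ on $[0,1]$, which may have atoms.*

*Proof.* Put $\xi(u)=h^{-1}(\tilde F-F)(F^{-1}(hu))$, and define $\zeta(v)$ in the same way from $\tilde G-G$. With $\|\xi\|_*=\sup_t\int_{[t,t+1]\cap I}|\xi|$, regularity gives $\|\xi\|_*\le C\|\tilde F-F\|_h/h$, and likewise for $\zeta$. For Lipschitz $f$ let
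$$\langle f\rangle_\xi=\int_I(f-f'\xi).$$
If $\tilde F$ is a distribution function, integration by parts shows that $\langle f\rangle_\xi=h^{-1}\int f(F(y)/h)\,\tilde\mu(dy)$.

We seek $\tilde p=pe^W$ with $W\in\mathcal X$. The equations in (2.1) become $E_0=E_1=0$, where
$$E_0(u)=\langle(\kappa e^{W})(u,\cdot)\rangle_\zeta-1,\qquad E_1(v)=\langle(\kappa e^{W})(\cdot,v)\rangle_\xi-1 .$$
Work on the ball $\mathcal B=\{\|W\|,\|\xi\|_*,\|\zeta\|_*<2\}$. There $\kappa e^W$ and its derivatives $\partial_u,\partial_v,\partial_u\partial_v$ are bounded by $Ce^{-c(u-v)^2}$. Hence $\|E_0\|_{BL}+\|E_1\|_{BL}\le C$.

The pair $(E_0,E_1)$ need not lie in $\mathcal Z$, because mass is conserved with respect to the perturbed measures. We correct for this locally. Divide $I$ into $\lceil N\rceil$ equal intervals, and let $\lambda_i$ be the piecewise linear hat functions at the nodes, so that $\sum_i\lambda_i=1$. Define
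$$S_\xi f=-\sum_i\frac{\lambda_i}{\int\lambda_i}\int(\lambda_if)'\xi,\qquad \tilde E=(E_0+S_\xi E_0,\ E_1+S_\zeta E_1).$$
Then $\|S_\xi f\|_{BL}\le C\|\xi\|_*\|f\|_{BL}$. For small $\xi,\zeta$, the equation $\tilde E=0$ is therefore equivalent to $E_0=E_1=0$.

To bound the flux of $\tilde E$ at $t$, let $\lambda$ be the sum of the hat functions with nodes in $[0,t]$. Only boundedly many hats meet $t$, so
$$\int_0^t(f+S_\xi f)=\langle\lambda f\rangle_\xi+O(\|f\|_{BL}).$$
At $t=N$ we have $\lambda\equiv1$ and there is no error term. By Fubini's theorem,
$$\langle\lambda E_0\rangle_\xi-\langle\lambda E_1\rangle_\zeta=\iint(1-\xi(u)\partial_u)(1-\zeta(v)\partial_v)\big[\{\lambda(u)-\lambda(v)\}\kappa e^W\big]\,du\,dv+\int\lambda'(\xi-\zeta).$$
The bracket vanishes when $u,v$ are both below $t-2$ or both above $t+2$. Elsewhere it and its relevant derivatives have Gaussian decay in $u-v$. The right side is thus $O(1)$, and it is zero at $t=N$. So $\tilde E$ maps $\mathcal B$ into a ball of radius $C$ in $\mathcal Z$.

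The map $\tilde E$ is holomorphic. Indeed, with the normalization $b(0)=0$, it is built from bounded multilinear maps and the exponentials $e^a,e^{-b}$ in the Banach algebra of Lipschitz functions. It vanishes at the origin, where its derivative in $W$ is $\mathcal L$. Let
$$\mathcal T(W,\xi,\zeta)=W-\mathcal L^{-1}\tilde E(W,\xi,\zeta).$$
Lemma 3.1 and Cauchy's estimates give, on the unit ball,
$$\|D_W\mathcal T\|\le C(\|W\|+\|\xi\|_*+\|\zeta\|_*),\qquad\|\mathcal T(0,\xi,\zeta)\|\le C(\|\xi\|_*+\|\zeta\|_*).$$
Hence there are $c_1,c_2\in(0,1)$ such that $\mathcal T$ is a $\frac12$-contraction of $\{\|W\|\le c_1\}$ into itself whenever $\|\xi\|_*+\|\zeta\|_*<c_2$.

The iterates started at zero are holomorphic in $(\xi,\zeta)$, are real for real $(\xi,\zeta)$, and converge uniformly. Their limit $W$ solves $\tilde E=0$. Part (ii) follows from the uniqueness in (2.1). Part (i) follows from $|W|\le1+z$ and Proposition 2.1. ∎

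**Remark 3.3.** By Cauchy's estimates, the $k$th derivative of $\tilde p$ at $(F,G)$ is at most $k!\,(C/h)^k$ times the envelope in (i). Lemma A.2 shows that the power $h^{-k}$ is attained for every $k$. In particular, (i) cannot hold on a ball of larger order.

## 4 Minimax Estimation

### 4.1 Minimax Rates

**Theorem 4.1** (Minimax rates). *Fix $\gamma\in[0,\alpha_\infty)$. For all $n$ and all $\rho$ with $h\ge n^{-\gamma}$,*
$$\mathfrak M_{\rm harm}(n,\rho)\asymp R(n,h),\qquad\mathfrak M_{\rm loss}(n,\rho)\asymp h\,R(n,h),$$
*with constants depending only on $s,d,L,\gamma$. The first upper bound holds for every measurable $w$ with $|w|\le1$. The second holds for every $1$-Lipschitz $w$.*

**Theorem 4.2** (Near rank preservation). *Fix $\gamma>\alpha_\infty$ and $\eta>0$. For all large $n$ and all $\rho$ with $h\le n^{-\gamma}$, including $\rho=1$,*
$$\mathfrak M_{\rm harm}(n,\rho)\ge c,\qquad n^{-\alpha_\infty-\eta}\le\mathfrak M_{\rm loss}(n,\rho)\le Cn^{-\alpha_\infty}.$$

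All the lower bounds hold even when $X$ is known to be uniform and $T$ is an independent fair coin. The proofs are in the appendix.

The two theorems do not determine the risk in the window $h=n^{-\alpha_\infty+o(1)}$, although Proposition 4.3 gives uniform consistency whenever $hn^{\alpha_\infty}\to\infty$. Our estimator uses the value of $s$. It differs from the gradient-flow algorithm of Liang (2026), which we do not analyze.

### 4.2 The Estimator

Regard $q_x=q(x,\cdot,\cdot)$ as a pair of measures $(q_x^0,q_x^1)$ on $[0,1]$. For a pair $\sigma$ of signed measures, put $\|\sigma\|=\max_\tau\sup_y|\sigma^\tau[0,y]|$. Let $\mathcal Q$ be the set of pairs with densities in $[1/L,L]$, which is compact in this norm. For a positive pair with masses $m^0,m^1$, define
$$\Gamma(\sigma)=\frac{m^0+m^1}{m^0m^1}\,p_{\sigma^0/m^0,\,\sigma^1/m^1},\qquad\text{so that}\qquad\theta_w=\int\!\!\iint w\,\Gamma(q_x)\,dq_x^0\,dq_x^1\,dx .$$

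By Theorem 3.2, $\Gamma$ extends holomorphically, as a function of the cumulative functions and the masses, to a ball of radius $ch$ around any $\bar q\in\mathcal Q$. Let $\Gamma_k$ be its symmetric $k$-linear Taylor coefficient at $\bar q$. Cauchy's estimate and polarization give
$$|\Gamma_k[\sigma_1,\dots,\sigma_k](y_0,y_1)|\le C_k\,h^{-1}e^{-c\bar z^2}\prod_{i=1}^k\frac{\|\sigma_i\|}{h},\qquad\bar z=\frac{|\bar F(y_0)-\bar G(y_1)|}{h}. \tag{4.1}$$
Here $\bar F,\bar G$ are the distribution functions of the normalized components of $\bar q$.

**Pilot.** Fix an integer $K\ge0$ and split the sample into $K+3$ folds of size $n'=\lfloor n/(K+3)\rfloor$. Let $H_j(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $s$ on each dyadic cube of side $2^{-j}$. With $\mathsf e_{\tau,y}$ the unit point mass, each fold gives
$$\hat q_j(x)=\frac1{n'}\sum_lH_j(x,X_l)\,\mathsf e_{T_l,Y_l},\qquad q_j(x)=\mathbb E\,\hat q_j(x).$$
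Let $\delta=n^{-\alpha_\infty}$ and $j_0=\lceil(\log_2n)/(2s+d)\rceil$. The pilot $\bar q(x)$ is the nearest point to the first fold's $\hat q_{j_0}(x)$ in a fixed finite $\delta$-net of $\mathcal Q$.

**Expansion.** For $0\le k\le K$, expand $\Gamma$ at $\bar q(x)$ and set
$$A_{k,x}[\sigma_1,\dots,\sigma_{k+2}]=\iint w\,\Gamma_k[\sigma_1,\dots,\sigma_k]\,d\sigma_{k+1}^0\,d\sigma_{k+2}^1 .$$
Call the first $k$ slots *inner* and the last two *outer*. The *increment* of a slot at level $j>j_0$ is $q_j-q_{j-1}$. At level $j_0$ it is $q_{j_0}-\bar q$ for an inner slot and $q_{j_0}$ for an outer slot.

For a vector $\mathbf j$ of $k+2$ levels, let $U_{k,\mathbf j}$ be the integral over $x$ of $A_{k,x}$ at the corresponding increments. Define $\hat U_{k,\mathbf j}$ by replacing each $q_j$ with $\hat q_j$, using a different non-pilot fold for each slot.

**Truncation.** A slot is *active* unless it is an outer slot at level $j_0$. Let $m$ be the number of active slots, $|\mathbf j|$ the sum of their levels, and $j^*$ the largest of these levels. The size of a term and its noise level are
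$$B(\mathbf j)=h^{-m}2^{-s|\mathbf j|},\qquad V(\mathbf j)=h^{-m}n^{-m/2}2^{d(|\mathbf j|-j^*)/2}.$$
Keep a term if $m=0$, if $m=1$ and $2^{s|\mathbf j|}\le n$, or if $m\ge2$ and $V(\mathbf j)\le B(\mathbf j)$. The estimator $\hat\theta_w$ is the sum of the kept $\hat U_{k,\mathbf j}$. The sum is finite, and the truncation rule does not depend on $\rho$.

**Proposition 4.3** (Risk of the estimator). *Let $h\ge\delta$. Allow $w$ to be any measurable function of $(x,y_0,y_1)$, possibly depending on the pilot, with $|w|\le1+\bar z$. For large $n$, with $C$ depending only on $s,d,L,K$,*
$$\sup_{P\in\mathcal P}\mathbb E|\hat\theta_w-\theta_w|\le C\Big\{\max_{1\le m\le K+2}(n^{-\alpha_m}/h)^m+(\delta/h)^{K+1}\Big\}.$$

## 5 Application to Causal Inference

### 5.1 Treatment Effect Distribution

The whole distribution function $D(t)=\mathbb P(Y_1-Y_0\le t)$ costs only logarithmic factors more than one of its values.

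**Corollary 5.1** (Uniform estimation). *In the setting of Theorem 4.1 and for large $n$, the minimax risk under the loss $\sup_t|\hat D(t)-D(t)|$ lies between $cR(n,h)$ and $(\log n)^CR(n,h)$.*

### 5.2 Sensitivity Analysis near Rank Preservation

Put $b=d/(2s+d)$, $\gamma_0=-\infty$ and
$$\gamma_k=\alpha_\infty\Big(1-\frac{b^2}{(k-b)(k+1-b)}\Big),\qquad k\ge1 .$$
These numbers increase strictly to $\alpha_\infty$, starting from $\gamma_1=(4s-d)/(8s+2d)$.

**Corollary 5.2** (Phase diagram). *Let $h=n^{-\gamma}$ with $\gamma\ge0$. If $\gamma_{k-1}\le\gamma\le\gamma_k$, then $\mathfrak M_{\rm harm}\asymp n^{-k(\alpha_k-\gamma)}$. The exponent tends to $sd/(2s+d)^2>0$ as $\gamma\uparrow\alpha_\infty$, and it is zero for $\gamma>\alpha_\infty$.*

The exponent thus has infinitely many kinks followed by a jump. For $s=d$, the risk is $n^{-e+o(1)}$ with the following values of $e$.

| $\gamma$ | Fraction harmed | Expected loss |
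|---|---|---|
| $[0,\ 3/10]$ | $1/2-\gamma$ | $1/2$ |
| $[3/10,\ 13/40]$ | $4/5-2\gamma$ | $4/5-\gamma$ |
| $[13/40,\ 29/88]$ | $9/8-3\gamma$ | $9/8-2\gamma$ |
| $\gamma\uparrow1/3$ | $\to1/9$ | $\to4/9$ |
| $\gamma>1/3$ | $0$ | $1/3$ |

### 5.3 Parametric Rates

**Corollary 5.3** (Exact $\sqrt n$ threshold). *For any sequence $\rho_n\in(0,1]$,*
$$\mathfrak M_{\rm loss}(n,\rho_n)=O(n^{-1/2})\quad\Longleftrightarrow\quad\liminf_n\ h_n^2\,n^{(4s-d)/(4s+d)}>0 .$$

When $s>d/4$, a vanishing amount of rank violation therefore restores the parametric rate. For fixed $\rho<1$ there is also a Gaussian limit.

**Proposition 5.4** (Limit theorem). *Fix $\rho<1$, $s>d/4$, a bounded $w$ and $P\in\mathcal P$. Take $K\ge1/(2\alpha_\infty)$, and average $\hat\theta_w$ over the cyclic relabelings of the folds. The average $\tilde\theta_w$ satisfies*
$$\sqrt n(\tilde\theta_w-\theta_w)\rightsquigarrow\mathcal N\big(0,\mathrm{Var}\,\dot\theta(X,T,Y)\big),$$
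*where $\dot\theta(x,\tau,y)$ is the derivative of $\sigma\mapsto\iint w\,\Gamma(\sigma)\,d\sigma^0d\sigma^1$ at $q_x$ in the direction $\mathsf e_{\tau,y}$.*

## A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* If $\epsilon>1$, then $h=1$ and $|\partial_{y_0}\log p|=|y_1-\mathbb E[Y_1\mid Y_0=y_0]|/\epsilon\le1$, and likewise in $y_1$. With the normalization in (2.1), this gives the claims.

Assume $\epsilon\le1$. The functions $Q_0(u)=F^{-1}(hu)/h$ and $Q_1(v)=G^{-1}(hv)/h$ have slopes in $[1/M,M]$. By (2.1),
$$\kappa(u,v)=\exp\{Q_0(u)Q_1(v)-\varphi(Q_0(u))-\tilde\psi(v)\},\qquad\varphi(t)=\log\int_Ie^{tQ_1-\tilde\psi},$$
for some $\tilde\psi$. The function $\varphi$ is convex.

*Step 1: the mass crossing a point is bounded.* Since $\kappa$ is doubly stochastic, $S(t):=\iint_{u<t<v}\kappa=\iint_{v<t<u}\kappa$. For $u<t<u'$ and $v'<t<v$, the two-point form of cyclical invariance (Bernton et al., 2022) reads
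$$\kappa(u,v)\kappa(u',v')=\kappa(u,v')\kappa(u',v)\,e^{-(Q_0(u')-Q_0(u))(Q_1(v)-Q_1(v'))}.$$
The product in the exponent is at least $M^{-2}\{(t-u)(t-v')+(u'-t)(v-t)\}$. Moreover,
$$\iint_{u,v'<t}\kappa\,e^{-(t-u)(t-v')/M^2}\le\iint_{u,v'<t}\kappa\,\big\{e^{-(t-u)^2/M^2}+e^{-(t-v')^2/M^2}\big\}\le\sqrt\pi M,$$
and the same holds for the quadrant above $t$. Integrating the identity gives $S(t)^2\le\pi M^2$, so $S(t)\le2M$.

*Step 2: every row is localized.* The rows $\kappa(u,\cdot)$ have monotone likelihood ratio, so they increase stochastically in $u$. If $u+r\le N$, then $r\int_{v>u+r}\kappa(u,v)\,dv\le S(u+r)$. Otherwise that integral is zero. The lower tail is symmetric. Taking $r=8M$ shows that every row puts mass at least $1/2$ on $\{|v-u|\le8M\}$.

*Step 3: the conditional mean.* Let $|u'-u|=1$ and $\Delta=Q_0(u')-Q_0(u)$. By Step 2,
$$\varphi(Q_0(u'))-\varphi(Q_0(u))=\log\int\kappa(u,v)e^{\Delta Q_1(v)}dv\ge\Delta\,Q_1(u)-C .$$
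Exchanging $u$ and $u'$ gives the reverse inequality with $+C$. So the chord of $\varphi$ has slope $Q_1(u)+O(1)$.

By convexity, $\varphi'(Q_0(u))\le Q_1(u)+C$ if $u+1\le N$. If $u+1>N$, the same bound follows from $\varphi'\le Q_1(N)$. The lower bound is symmetric. Hence
$$\partial_u\log\kappa(u,v)=Q_0'(u)\{Q_1(v)-Q_1(u)+O(1)\}.$$
Together with its counterpart in $v$, this is the gradient bound.

Integrating from $v$ to $u$ gives $\kappa(u,v)\le C\kappa(v,v)e^{-c(u-v)^2}$, and also $\kappa(u,v)\ge c\kappa(v,v)$ for $|u-v|\le1$. Since $\int\kappa(u,v)\,du=1$, we get $\kappa(v,v)\le C$, which proves the envelope. The upper bound on the mean rank displacement follows by integration. The lower bound follows from $p\le C/h$. ∎

### A.2 Proofs for Section 4

*Proof of Proposition 4.3.* The kernel $H_j$ is bounded by $C2^{jd}$ and vanishes unless its arguments lie in the same cube. By Assumption 2.3, the density of $q_j(x)-q_x$ is bounded by $C2^{-js}$.

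After symmetrization and ordering of the outcomes, $\|\hat q_j(x)-q_j(x)\|$ is controlled by a maximum of partial sums. The Doob and Khintchine inequalities give, for $r\ge2$,
$$\mathbb E\|\hat q_j(x)-q_j(x)\|^r\le C_r\,\mathbb E\Big(n^{-2}\sum_lH_j(x,X_l)^2\Big)^{r/2}. \tag{A.1}$$
For $r=2$ this is at most $C2^{jd}/n$. For $j=j_0$ it is at most $C_r\delta^r$ for every $r$, because the number of observations in a cube is binomial with mean bounded below. Thus
$$Z(x)=1+\|\bar q(x)-q_x\|/\delta$$
has all moments bounded, uniformly in $x$.

We condition on the pilot. The forms $\Gamma_k$ are continuous when their arguments are viewed as cumulative functions in $L^1$ together with masses. Expectations therefore pass through each slot, and $\mathbb E\hat U_{k,\mathbf j}=U_{k,\mathbf j}$.

*Step 1: a pointwise moment bound.* Fix $x$ and fill the slots of $A_{k,x}$ with independent arguments. Give each argument a weight as follows.

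| Argument | Active slot at level $j$ | Inactive slot |
|---|---|---|
| the increment | $2^{-js}/h$ | $1$ |
| its estimate | $(2^{jd}/n)^{1/2}/h$ | $1$ |
| $\mathsf e_{\tau,y}$ with $(\tau,y)$ uniform | $1/h$ | $1/h$ |

Note that $2^{-js}\le(2^{jd}/n)^{1/2}$ for $j\ge j_0$. We claim that
$$\big(\mathbb E|A_{k,x}|^2\big)^{1/2}\le CZ(x)^k\times(\text{product of the weights}). \tag{A.2}$$

Given the inner arguments, write $\Omega=w\,\Gamma_k[\sigma_1,\dots,\sigma_k]$ and $a=\prod_{i\le k}\|\sigma_i\|/h$. By (4.1), $|\Omega|\le Ca/h$, and the integral of $|\Omega|$ in either variable is at most $Ca$.

Each outer argument $\sigma$ has mean density bounded by $C\beta$ and satisfies $\mathrm{Var}(\int f\,d\sigma)\le C\varsigma^2\int f^2$, with the following values.

- For an increment, $\beta=2^{-js}$ (or $\beta=1$ at level $j_0$) and $\varsigma=0$.
- For its estimate, $\beta$ is the same and $\varsigma^2=2^{jd}/n$.
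- For a point mass, $\beta=\varsigma=1$.

Splitting both outer arguments into mean and noise gives
$$\mathbb E\Big|\iint\Omega\,d\sigma\,d\sigma'\Big|^2\le Ca^2\Big(\beta^2\beta'^2+\beta^2\varsigma'^2+\varsigma^2\beta'^2+\frac{\varsigma^2\varsigma'^2}h\Big)\le Ca^2\Big(\beta^2+\frac{\varsigma^2}h\Big)\Big(\beta'^2+\frac{\varsigma'^2}h\Big).$$
Since $\delta\le h\le1$, each of the last two factors is at most $C$ times the squared weight. Averaging $a^2$ over the inner arguments with (A.1) proves (A.2).

In particular, $|U_{k,\mathbf j}|\le C\bar ZB(\mathbf j)$, where $\bar Z=(\int Z^{2K}dx)^{1/2}$. The sum of $B(\mathbf j)$ over all terms with $m$ active slots is at most $C(\delta/h)^m$.

*Step 2: the variance of a term.* List the active slots first, with levels $j_1\ge\dots\ge j_m$, and then the inactive slots. Write $\hat U_{k,\mathbf j}-U_{k,\mathbf j}$ as a sum of differences by replacing the estimates with their means one at a time, in this order.

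Given the other folds, the $i$th difference is a centered average of $n'$ independent copies of
$$\int H(x,X)\,A_{k,x}[\dots,\mathsf e_{T,Y},\dots]\,dx,$$
where $H$ is $H_{j_0}$ or $H_j-H_{j-1}$. The kernel $H$ has bounded $L^1$ norm in each variable, and $q\le L$. By Cauchy–Schwarz, the second moment of the difference is at most
$$\frac Cn\int\mathbb E\big|A_{k,x}[\dots,\mathsf e_{\tau,y},\dots]\big|^2dx,\qquad(\tau,y)\text{ uniform}.$$

For $i\le m$, (A.2) bounds the $L^2$ norm of the difference by
$$C\bar Z\,n^{-1/2}h^{-m}\prod_{l<i}2^{-sj_l}\prod_{i<l\le m}(2^{dj_l}/n)^{1/2}\le C\bar Z\,V(\mathbf j),$$
because $2^{-sj_l}\le2^{-sj_{l+1}}\le(2^{dj_{l+1}}/n)^{1/2}$. For an inactive slot the bound is $C\bar ZB(\mathbf j)/(h\sqrt n)$. These last contributions sum, over all terms, to at most $C\bar Z/(h\sqrt n)$. This also covers the term with $m=0$.

*Step 3: terms with $m=1$.* Let $j_{\max}$ be the largest level with $2^{sj_{\max}}\le n$. The kept terms with a given active slot telescope to one term, whose active argument is $\hat q_{j_{\max}}-\bar q$ or $\hat q_{j_{\max}}-\hat q_{j_0}$. The mean of this argument has weight $C\delta/h\le C$. Step 2 applies, with kernel $H_{j_{\max}}$ or $H_{j_{\max}}-H_{j_0}$, and gives standard deviation at most $C\bar Z/(h\sqrt n)$. The omitted terms sum to at most $C\bar Z/(hn)$.

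*Step 4: terms with $m\ge2$.* Kept terms contribute $V$ and omitted terms contribute $B$. Their remaining error is therefore at most $C\bar Z\sum_{\mathbf j}\min\{B(\mathbf j),V(\mathbf j)\}$.

Put $t=|\mathbf j|$ and $\ell=mj^*-t\ge0$. There are at most $(\ell+1)^m$ vectors of active levels with given $(t,\ell)$. With $e=\frac d2(1-\frac1m)>0$,
$$h^mB=2^{-st},\qquad h^mV=n^{-m/2}2^{-d\ell/(2m)}2^{et}.$$
For any $a>0$, summing two geometric series gives $\sum_t\min\{2^{-st},a2^{et}\}\le Ca^{s/(s+e)}$. Since $s/(s+e)=2\alpha_m$,
$$\sum_{\mathbf j}\min\{B,V\}\le Ch^{-m}n^{-m\alpha_m}\sum_{\ell\ge0}(\ell+1)^m2^{-d\ell\alpha_m/m}\le C(n^{-\alpha_m}/h)^m .$$

*Step 5: the Taylor remainder.* Put $\sigma_x=q_x-\bar q(x)$. The sum of all $U_{k,\mathbf j}$ converges absolutely to
$$\sum_{k\le K}\int A_{k,x}[\sigma_x,\dots,\sigma_x,q_x,q_x]\,dx .$$
At each $x$, the integrand differs from $\iint w\Gamma(q_x)\,dq_x^0dq_x^1$ by at most $C(\|\sigma_x\|/h)^{K+1}$. When $\|\sigma_x\|\le c'h$ for a small $c'$, this is Cauchy's remainder estimate.

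Otherwise the $k$th Taylor term is at most $C(\|\sigma_x\|/h)^k$. The target is at most $C(1+\|\sigma_x\|/h)$, by Proposition 2.1 at $q_x$ and the bound $\bar z\le z+C\|\sigma_x\|/h$. The same remainder estimate follows. Taking expectations over the pilot completes the proof. ∎

*Proof of Theorem 4.1.* Choose $K$ with $K(\alpha_\infty-\gamma)\ge1/2$. For $k>K$ we have $(n^{-\alpha_k}/h)^k\le(\delta/h)^k\le n^{-1/2}$. So the supremum in (1.1) is attained at some $k\le K$, and $R(n,h)\le1$.

*Upper bounds.* Bounded values of $n$ are absorbed into the constants. For $|w|\le1$, apply Proposition 4.3. For $1$-Lipschitz $w$, assume $w(0)=0$ and use the pilot at $x$ to write
$$w(y_1-y_0)=w_1+L^2h\,w_2,\qquad w_1=w\big(\bar G^{-1}(\bar F(y_0))-y_0\big).$$
Then $|w_1|\le1$, and $|w_2|\le\bar z$ because $\bar G^{-1}$ is $L^2$-Lipschitz. Proposition 4.3 estimates the second part with error $ChR(n,h)$.

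The function $w_1$ does not involve $y_1$, so its integral does not depend on $\rho$. Estimating it with $\rho=1/2$ gives error $CR(n,1)\le ChR(n,h)$.

*Lower bounds.* Let $\Lambda=1$ for the fraction harmed and $\Lambda=h$ for the expected loss. We show that for every $k$, every $n$ and every $\rho<1$,
$$\mathfrak M(n,\rho)\ge c_k\,\Lambda\min\{1,n^{-\alpha_k}/h\}^k. \tag{A.3}$$
Taking $k\le K$ then proves the theorem.

Suppose Lemma A.2 supplies a point with $|\Phi^{(k)}(t_0)|\ge c\Lambda h^{-k}$. Take $a=c'\min\{n^{-\alpha_k},h\}$ with $c'$ small. By the bound on $\Phi^{(k+1)}$, the derivative $\Phi^{(k)}$ keeps its sign and at least half its size on $[t_0-ka,t_0+ka]$. The mean value theorem for finite differences and Lemma A.1 give
$$\mathfrak M\ge c\Lambda(a/h)^k-C\Lambda/(h\sqrt n),$$
where the last term is absent for $k=1$.

For $k=1,2$, Lemma A.2 supplies such a point for every $h$. This proves (A.3) for $k=1$. If $h\sqrt n<1$, that case implies (A.3) for all $k$. If $h\sqrt n\ge1$, it shows that the subtracted term is at most $C\mathfrak M$. So (A.3) holds for $k=2$, and for $k\ge3$ when $h\le h_k$. For $k\ge3$ and $h>h_k$, it follows from the case $k=2$, since $k\alpha_k\ge2\alpha_2$. ∎

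*Proof of Theorem 4.2.* Choose $k\ge2$ with $\alpha_k<\min\{\gamma,\alpha_\infty+\eta\}$. For $\rho<1$, (A.3) gives $\mathfrak M_{\rm harm}\ge c$. For $\rho=1$, the family in (A.5) has $\Phi_{\rm harm}(t)=\mathbf 1\{t>0\}$. Lemma A.1 with order one and $t_0=0$ gives the same conclusion.

For the expected loss, (A.5) shows that the target is within $Ch$ of $\frac16\int\vartheta_+$. Apply Lemma A.1 to the function $t_+/6$, with $t_0=0$ and $a=cn^{-\alpha_k}$. For every $k$ and every $\rho\in(0,1]$, this gives
$$\mathfrak M_{\rm loss}\ge c_kn^{-\alpha_k}-C_k(n^{-1/2}+h). \tag{A.4}$$
For our choice of $k$ the first term dominates, which proves the lower bound.

For the upper bound, replacing $\pi_\rho$ by $\pi_1$ changes the target by at most $Ch$, by Proposition 2.1. Replacing $F,G$ by $\bar F,\bar G$ changes $\int_0^1w(G^{-1}-F^{-1})$ by at most $\|F-\bar F\|_{L^1}+\|G-\bar G\|_{L^1}$. The comonotonic plug-in estimator based on the pilot therefore has risk at most $C(h+\delta)$. ∎

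### A.3 Proofs for Section 5

*Proof of Corollary 5.1.* By Proposition 2.1, the TED has density at most $C/h$. So $D(0)$ is the fraction harmed, and the lower bound follows from Theorem 4.1.

For the upper bound, split the sample into $B=\lceil24\log n\rceil$ blocks. On each block, estimate $D$ on a grid of mesh $1/n$ in $[-1,1]$. Theorem 4.1 applies with a slightly larger $\gamma$, so each estimate has mean absolute error at most $r=CB^CR(n,h)$.

By the Markov and Hoeffding inequalities, the median over blocks errs by more than $4r$ with probability at most $e^{-B/8}\le n^{-3}$. Take a union bound, clip the medians to $[0,1]$, and interpolate. Interpolation adds at most $C/(nh)$. ∎

*Proof of Corollary 5.2.* The sequence $k\alpha_k=\alpha_\infty\{k+b+b^2/(k-b)\}$ is strictly convex, with consecutive differences $\gamma_k$. So $k$ minimizes $k(\alpha_k-\gamma)$ exactly when $\gamma\in[\gamma_{k-1},\gamma_k]$. As $\gamma\uparrow\alpha_\infty$, the minimum decreases to $\inf_kk(\alpha_k-\alpha_\infty)=\alpha_\infty b$. Now apply Theorems 4.1 and 4.2. ∎

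*Proof of Corollary 5.3.* Suppose $h\ge cn^{-\gamma_1}$. Theorem 4.1 applies for large $n$, and convexity gives $k\alpha_k\ge\frac12+(k-1)\gamma_1$. Hence $hR(n,h)\le Cn^{-1/2}$.

Conversely, if $h\ge n^{-\alpha_2}$, then (A.3) gives $\mathfrak M_{\rm loss}\ge cn^{-2\alpha_2}/h=cn^{-1/2}n^{-\gamma_1}/h$. If $h<n^{-\alpha_2}$, then (A.3) gives $\mathfrak M_{\rm loss}\ge ch$, which is trivial for $h=0$. Combined with (A.4), this gives $\mathfrak M_{\rm loss}\ge cn^{-\alpha_2}-Cn^{-1/2}$, and $\alpha_2<1/2$. A risk of order $n^{-1/2}$ therefore forces $h\ge cn^{-\gamma_1}$ for all large $n$. ∎

*Proof of Proposition 5.4.* Constants may now depend on $h$. In the proof of Proposition 4.3, the Taylor remainder and the omitted terms with $m=1$ are $o_P(n^{-1/2})$. So is the total error of the terms with $m\ge2$, since $m\alpha_m\ge2\alpha_2>1/2$ and their $B(\mathbf j)$ sum to $O(\delta^2)$.

Decompose the terms with $m\le1$ as in Steps 2 and 3. A difference in which the active slot has already been replaced by its mean is $O_P(\delta/\sqrt n)$. In each remaining difference, replace the arguments of the other slots, which are all inactive, by $q_x$. The error involves an argument of weight $O(\delta)$, so it is again $O_P(\delta/\sqrt n)$. The same holds when $\Gamma_0$ and $\Gamma_1[\mathsf e_{\tau,y}]$ are replaced by the Taylor coefficients at $q_x$, since Cauchy's estimates show that they change by $O(\delta Z(x))$.

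After telescoping, three centered fold averages remain. They average the projections by $H_{j_{\max}}$ of the three terms in the product rule for $\dot\theta$. These terms are bounded, so their projections converge to them in $L^2$. Averaging over cyclic relabelings gives
$$\tilde\theta_w-\theta_w=\frac1n\sum_{l=1}^n\{\dot\theta(X_l,T_l,Y_l)-\mathbb E\dot\theta\}+o_P(n^{-1/2}).\qquad∎$$

### A.4 Proofs of Auxiliary Lemmas

Let $g_0,g_1:[0,1]\to[-1,1]$ have integral zero. For $|\vartheta|\le\frac12$, let $P_\vartheta$ have density $\frac12\{1+\vartheta(x)g_\tau(y)\}$. Fix a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Write
$$\nabla_a^k\Phi(t)=\sum_{i=0}^k(-1)^i\binom ki\Phi\big(t+(1-i)a\big).$$

**Lemma A.1** (Moment matching). *Let $k\ge1$, let $\Phi$ be bounded and measurable on $[-\frac12,\frac12]$, and let $|t_0|\le\frac14$. There are $c,C$ depending only on $k,s,d$ such that, for $0<a\le cn^{-\alpha_k}$, every estimator of $\int\Phi(\vartheta(x))\,dx$ has worst-case risk over $P_\vartheta\in\mathcal P$ at least*
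$$c\,\Big|\int\nabla^k_{a\chi(x)}\Phi(t_0)\,dx\Big|-C\,\mathrm{Lip}(\Phi)\,n^{-1/2}.$$
*For $k=1$ the last term can be omitted.*

*Proof.* Let $\ell=\lceil n^{\alpha_k/s}\rceil$. Divide the unit cube into $N_c=\ell^d$ cells with lower corners $x_i$, and put
$$\vartheta(x)=t_0+a\sum_iz_i\,\chi(\ell(x-x_i)),\qquad|z_i|\le k .$$
For small $c$, these laws belong to $\mathcal P$. The definition of $\alpha_k$ gives $N_c(na^2/N_c)^k\le c^{2k}$, and hence also $na^2/N_c\le c^2$.

Under the priors $+$ and $-$, let the $z_i$ be independent copies of $1-S$, where $S$ is $\mathrm{Binomial}(k,\frac12)$ conditioned to be even or odd, respectively. The priors have equal moments of all orders below $k$. The prior means of the target differ by $2^{1-k}\int\nabla^k_{a\chi(x)}\Phi(t_0)\,dx$. Its prior standard deviation is at most $ka\,\mathrm{Lip}(\Phi)/\sqrt{N_c}\le C\,\mathrm{Lip}(\Phi)/\sqrt n$, and is zero if $k=1$.

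Condition on all $(X_l,T_l)$, whose law does not depend on $\vartheta$. The cells are then independent. In a cell with $n_i$ observations, the mixture likelihood ratios relative to $\vartheta\equiv t_0$ are
$$L_\pm=\mathbb E_\pm\prod_l(1+za\xi_l),\qquad \xi_l=\frac{\chi(\ell(X_l-x_i))\,g_{T_l}(Y_l)}{1+t_0g_{T_l}(Y_l)} .$$
Under $\vartheta\equiv t_0$, the $\xi_l$ are independent, centered and bounded by $2$. The prior $-$ charges $z=0$, so $L_-\ge2^{1-k}$.

Expand the products. Terms of degree below $k$ cancel in $L_+-L_-$, and the others are orthogonal. The squared Hellinger distance in the cell is thus at most
$$\mathbb E\frac{(L_+-L_-)^2}{L_-}\le2^{k+1}\sum_{r\ge k}\binom{n_i}r(2ka)^{2r}.$$
Squared Hellinger distance is subadditive over products, and $\mathbb E\binom{n_i}r\le(n/N_c)^r/r!$. The total is therefore at most
$$2^{k+1}N_c\sum_{r\ge k}\frac{(4k^2na^2/N_c)^r}{r!}\le\frac14$$
for small $c$. The two mixtures are within $\frac12$ in total variation. Apply Le Cam's two-point inequality to the prior means, and subtract the prior standard deviation. ∎

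Let $\mu_t,\nu_t$ have densities $1+tg_0$ and $1+tg_1$, and put $\Phi(t)=\int w\,d\pi_\rho(\mu_t,\nu_t)$. Under $P_\vartheta$, the target $\theta_w$ equals $\int\Phi(\vartheta(x))\,dx$.

Consider the choice $g_0=0$, $g_1(y)=1-2y$. Then $F(y)=y$ and $G(y)=y+ty(1-y)$. Proposition 2.1 gives
$$\mathbb E|Y_0-Y_1-tY_1(1-Y_1)|\le Ch,$$
which also holds at $\rho=1$. We have $\mathbb EY_1(1-Y_1)=\frac16$ and $\mathbb P\{Y_1(1-Y_1)\le r\}\le Cr$. With Markov's inequality, for $0<|t|\le\frac12$,
$$|\Phi_{\rm harm}(t)-\mathbf 1\{t>0\}|\le C\sqrt{h/|t|},\qquad|\Phi_{\rm loss}(t)-t_+/6|\le Ch. \tag{A.5}$$
The second bound also holds at $t=0$.

**Lemma A.2** (Derivatives along a line). *Let $\rho<1$. Put $\Lambda=1$ for the fraction harmed and $\Lambda=h$ for the expected loss.*

*(i) For any $g_0,g_1$ and $k\ge1$, we have $|\Phi^{(k)}|\le C_k\Lambda h^{-k}$ on $[-\frac12,\frac12]$.*

*(ii) For each $k$ there is $h_k>0$ such that, for $h\le h_k$, the family in (A.5) satisfies $|\Phi^{(k)}(t_0)|\ge c_k\Lambda h^{-k}$ at some $|t_0|\le\frac14$.*

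*(iii) For each $h_*>0$ there are $g_0,g_1$ for which this lower bound holds for $k=1,2$ and all $h\ge h_*$, with constants depending on $h_*$.*

*Proof.* (i) Apply Theorem 3.2 at $(\mu_t,\nu_t)$, with distribution functions $F,G$. For the fraction harmed, $\Phi$ extends to a complex disc of radius $ch$ around $t$ and is bounded there by $C$.

For the expected loss, subtract $w(G^{-1}(F(y_0))-y_0)$ from the integrand. The subtracted part contributes an affine function of the parameter, with slope at most one. The rest is at most $Chz$ in absolute value, so its contribution extends with bound $Ch$. Cauchy's estimates give (i).

(ii) Take the $k$th difference of $\Phi$ on the points $(\frac12-i)Ah$, $i=0,\dots,k$. Only the first point is positive. By (A.5), the difference is at least $1-C2^kA^{-1/2}$ for the fraction harmed, and at least $Ah/12-C2^kh$ for the expected loss. For large $A=A_k$, both are at least $\Lambda/2$. The points lie in $[-\frac14,\frac14]$ when $h\le h_k:=1/(4kA)$. The difference equals $(Ah)^k\Phi^{(k)}(t_0)$ for some $t_0$ in that interval.

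(iii) Let $\beta$ be a nonzero smooth function supported in $(-1,1)$, scaled so that its first six derivatives are bounded by one. For small $\ell$, take $g_1(y)=\beta^{(6)}((y-\frac12)/\ell)$. Define $g_0$ in the same way, using $\beta^{(5)}$ for the fraction harmed and $\beta^{(4)}$ for the expected loss.

Since $\epsilon\ge h_*^2$, the density $p$ for uniform marginals is bounded below and has bounded derivatives up to order four. Integration by parts shows that $p$ satisfies the equations (2.1) for $(\mu_t,\nu_t)$ up to $O(\ell^5)$.

The map $f\mapsto\log\int e^{y_0y_1/\epsilon-f(y_1)}\nu_t(dy_1)$ contracts oscillation by the factor $1-e^{-1/\epsilon}$. Indeed, its derivative averages over laws whose pairwise density ratios are at least $e^{-1/\epsilon}$. The same holds for $\mu_t$. Hence $p_{\mu_t,\nu_t}=p+O(\ell^5)$ uniformly.

It follows that $\Phi$ is within $O(\ell^5)$ of a quadratic polynomial with leading coefficient $\iint w\,p\,g_0g_1$. For the fraction harmed and the expected loss, respectively, this coefficient equals
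$$\ell^2\Big\{p(\tfrac12,\tfrac12)\int(\beta^{(5)})^2+O(\ell)\Big\}\qquad\text{and}\qquad\ell^3\Big\{p(\tfrac12,\tfrac12)\int(\beta^{(4)})^2+O(\ell)\Big\}.$$
For small fixed $\ell$, the second difference of $\Phi$ on $\{-\frac14,0,\frac14\}$ is therefore at least $c$. So each of $|\Phi'|$ and $|\Phi''|$ is at least $c$ somewhere in $[-\frac14,\frac14]$. ∎
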